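# Butterfly Rank of Sparse Matrix Inverses via Separators and Bit Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse of a symmetric $n\times n$ matrix of bounded treewidth is known to be a product of $O(\log n)$ block-sparse matrices. We ask which sparse matrices have an inverse that is exactly a butterfly in the classical sense, where the blocks follow the pattern of the fast Fourier transform and only the row and column orderings may be chosen. Over any field, treewidth $\tau\ge1$ gives such a factorization with rank $O(\tau)$. It can be computed from a tree decomposition in $O(n\tau^{\omega-1}\log(n/\tau+1))$ field operations, where $\omega>2$ is a matrix multiplication exponent. Conversely, if the inverse of a generic real positive definite matrix is a butterfly of rank $r$, then its graph has a balanced separator with $O(r^3)$ vertices, and the exponent $3$ is optimal. For planar graphs and constant leaf size, the worst-case rank is $\Theta(n^{2/7})$. The upper bound holds over any field. The lower bound holds for generic real positive definite matrices on the square grid, under all orderings. We also determine the corresponding exponent for grids of every fixed dimension.

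## 1 Introduction

The butterfly algorithm of Michielssen and Boag [15] carries the data flow of the fast Fourier transform [5] over to more general matrices. Li, Yang, Martin, Ho, and Ying [12] formulated it as a matrix factorization. The factors have a fixed block pattern. They exist with rank $r$ precisely when every *complementary block*, formed by a row cluster and a column cluster whose sizes have a prescribed product, has rank at most $r$. Recent work gives quasi-optimal butterfly approximations for given cluster trees [11, 17], and sparse direct solvers use butterflies to compress frontal matrices approximately [14].

Solomonik [20] showed that the inverse of a symmetric matrix of treewidth $\tau$, over any field, has off-diagonal blocks of rank $O(\tau)$ along a tree. He also wrote this inverse as a product of $O(\log n)$ matrices, each with $O(n/\tau)$ blocks of dimension $O(\tau)$. His definition of a butterfly leaves the positions of these blocks unrestricted. Dao et al. [6] represent matrices with small linear circuits as products of several butterflies. Neither result gives a single classical butterfly. We are not aware of earlier work that determines when a sparse inverse is one, or with what rank.

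The main difficulty is that complementary blocks tile the whole matrix, including its diagonal. If a positive definite matrix has its rows and columns in the same order, as in an LDL factorization, then some complementary block of its inverse has rank at least $\sqrt{n/2}$ (Example 1). We therefore order the two sides differently. The rows follow a hierarchy of separators, and the columns follow a bit reversal of blocks of rows.

Beyond bounded treewidth, the length of these blocks matters. On a planar grid, $O(r)$ vertices can cut off one square with $r^2$ vertices, or $\sqrt r$ scattered squares with $r$ vertices each. Using the first shape for row clusters and the second for column clusters gives rank $O(r)$ once $r^2\cdot r^{3/2}\ge n$. We prove that no pair of orderings improves on this by more than a constant factor.

Section 2 gives the definitions. All ranks are exact, and $b$ denotes the leaf size of the cluster trees. Our contributions are as follows.

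- In Section 3, we show that over any field the inverse has butterfly rank $O(b+\tau)$ for treewidth $\tau$, and $O(b+(nb)^{2/7})$ for planar graphs. Both bounds are cases of one theorem on graphs with small separators.
- In Section 4, we compute the factors in the low-treewidth case, using the sparse LU algorithm of [20].
- In Section 5, we prove the converse for generic real positive definite matrices. Rank $r$ forces a balanced separator of size $O(r^3/b)$, and this is tight. Hence a hereditary graph class has bounded generic butterfly rank, at leaf size $1$, if and only if it has bounded treewidth.
- In Section 6, we prove matching rank lower bounds for generic real positive definite matrices on grids. On the planar grid, every butterfly factorization of such an inverse has $\Omega(n^{7/5})$ block entries, even if the ranks vary from block to block. This is tight up to a factor of $\log n$.

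## 2 Background

### 2.1 Notation and Algebraic Setting

Throughout, $A\in\mathbb F^{n\times n}$ is invertible and need not be symmetric. Its rows and columns are indexed by the vertex set $V$ of its graph $G$, in which distinct $u,v$ are adjacent if $a_{uv}\ne0$ or $a_{vu}\neq0$. We write $A[I,J]$ for a submatrix. We take $n$ to be a power of two. Other matrices are padded to the next power of two with an identity block, which adds isolated vertices to $G$.

For $I,J\subseteq V$, let $\kappa(I,J)$ be the least number of vertices that meet every path from $I$ to $J$. Paths with one vertex count, so $\kappa(I,J)\ge|I\cap J|$.

We say that $X$ *guards* $C$ if every edge with exactly one end in $C$ has an end in $X$. A union of guards guards the corresponding union of sets. If $X$ guards $C$ and $I\subseteq C$, then a path from $I$ to $J$ either ends in $C$ or leaves $C$, so

$$\kappa(I,J)\le |X|+|C\cap J|. \tag{2.1}$$

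### 2.2 Butterfly Factorization

An ordering assigns the positions $0,\dots,n-1$ to $V$. For a power of two $s\le n$, an *$s$-cluster* is the set of vertices in positions $is,\dots,(i+1)s-1$ for some $i$.

Fix a row ordering, a column ordering, and a leaf size $b=n/2^h$. A *complementary pair* $(I,J)$ at level $\ell\in\{0,\dots,h\}$ consists of a row $s$-cluster and a column $t$-cluster with $s=n/2^\ell$ and $t=2^\ell b$. Thus $st=nb$, and each level has $n/b$ pairs. We write $I^+$ for the row $2s$-cluster containing $I$, and $J_1,J_2$ for the halves of $J$.

**Definition 2.1 (Butterfly Factorization).** A butterfly factorization of $K$ consists of two orderings, a leaf size, and matrices $T_{IJ}$ and $E_I$. They must satisfy the following for every vector $x$:

$$z_{VJ}=T_{VJ}x_J\ \ (\ell=0),\qquad z_{IJ}=T_{IJ}\begin{bmatrix}z_{I^+J_1}\\ z_{I^+J_2}\end{bmatrix}\ \ (\ell\ge1),\qquad (Kx)_I=E_Iz_{IV}\ \ (\ell=h).$$

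Its *rank* is the largest dimension of any $z_{IJ}$. Its *size* is the total number of entries of the blocks $T_{IJ}$ and $E_I$. The *butterfly rank* $\beta_b(K)$ is the least rank of a factorization with leaf size $b$.

This writes $K$ as a product of $h+2$ block-sparse matrices. If the rank is $r\ge b$, the size is $O((h+1)nr^2/b)$. The next equivalence is standard [11, 12, 17]. We give the proof to cover general fields and varying ranks.

**Proposition 2.2.** *In any butterfly factorization of $K$, both dimensions of $T_{IJ}$ are at least $\operatorname{rank}K[I,J]$. For any orderings and leaf size, there is a factorization with $\dim z_{IJ}=\operatorname{rank}K[I,J]$ for all complementary pairs.*

*Proof.* The vector $x_J$ affects $(Kx)_I$ only through $z_{IJ}$, so $K[I,J]$ factors through $T_{IJ}$.

For the second claim, take $z_{IJ}=Z_{IJ}x_J$, where the rows of $Z_{IJ}$ are a basis of the row space of $K[I,J]$. Each row of $K[I,J]$ is a row of $K[I^+,J_1]$ followed by a row of $K[I^+,J_2]$. Hence $Z_{IJ}=T_{IJ}\operatorname{diag}(Z_{I^+J_1},Z_{I^+J_2})$ for some $T_{IJ}$. The matrices $E_I$ exist by the choice of $Z_{IV}$. ∎

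In particular, $b\le\beta_b(A^{-1})\le\sqrt{nb}$. The lower bound holds because the blocks at level $0$ have full column rank.

### 2.3 Ranks of Blocks of the Inverse

The following bound is a form of the nullity theorem [8].

**Lemma 2.3.** *Over any field, $\operatorname{rank}A^{-1}[I,J]\le\kappa(I,J)$.*

*Proof.* Let $S$ meet all paths from $I$ to $J$. Let $\Omega$ be the union of the components of $G-S$ that meet $I$, and let $W=\Omega\cup S$. Then $I\subseteq W$ and $\Omega\cap J=\emptyset$.

The rows of $A$ indexed by $\Omega$ are independent and supported on $W$. Hence $A[\Omega,W]\,A^{-1}[W,J]=0$, and the kernel of $A[\Omega,W]$ has dimension $|S|$. ∎

Sullivant, Talaska, and Draisma [21, Section 2.2] proved that equality holds for all real symmetric positive definite matrices supported on $G$ and the diagonal, outside a proper algebraic subset. We call such a matrix *generic* if equality holds for all $I,J$. There are finitely many pairs $I,J$, so almost every such matrix is generic. Padding preserves this property.

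**Example 1.** Let $A$ be positive definite, and use the same ordering for rows and columns. At level $\lfloor h/2\rfloor$ there is a pair with $J\subseteq I$ and $|J|\ge\sqrt{nb/2}$. The block $A^{-1}[I,J]$ contains the invertible block $A^{-1}[J,J]$. So the factorization has rank at least $\sqrt{nb/2}$, even if $A$ is tridiagonal.

**Example 2.** Let $A$ be generic of bandwidth $\tau<n$. Its graph has treewidth $\tau$ and is $\tau$-connected, so $\kappa(I,J)\ge\min(\tau,|I|,|J|)$. Level $\lfloor h/2\rfloor$ then gives $\beta_b(A^{-1})\ge\min(\tau,\sqrt{nb/2})$.

## 3 Butterfly Orderings from Tree Decompositions

For $\lambda\ge1$ and $0\le\sigma<1$, call $G$ *$(\lambda,\sigma)$-separable* if each subgraph with $m$ vertices has a tree decomposition with bags of size at most $\lambda m^\sigma$.

Treewidth $\tau$ gives $(\lambda,\sigma)=(\tau+1,0)$. Recursive use of separator theorems gives $\lambda=O(1)$ in two further cases. We have $\sigma=1/2$ for planar graphs and for graphs excluding a fixed minor [1]. We have $\sigma=1-1/d$ for subgraphs of a grid of fixed dimension $d\ge2$ [16]. From here on, implied constants may depend on $\sigma$.

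### 3.1 Row Ordering

We first build a hierarchy that controls sizes and boundaries together, in the manner of [2, 9]. The clusters themselves need not have small guards, so we enlarge them slightly.

**Lemma 3.1.** *Let $G$ be $(\lambda,\sigma)$-separable. There is an ordering in which each $s$-cluster $I$ has sets $\hat I$ and $X_I$ with these properties.*

1. *$\hat I$ is an interval that contains $I$ and extends it by fewer than $s$ positions on each side.*
2. *$X_I$ guards $\hat I$, $|X_I|=O(\lambda s^\sigma)$, and $X_V=\emptyset$.*
3. *If $I'$ is a half of $I$, then $\hat{I'}\subseteq\hat I$ and $\hat{I'}\cup X_{I'}\subseteq\hat I\cup X_I$.*

*Proof.* Choose $0<\varepsilon\le1/6$ with $\frac12+\varepsilon<(\frac12-\varepsilon)^\sigma$. Then choose $c\ge1/\varepsilon$ with

$$(\tfrac12+\varepsilon)c+4/\varepsilon\le(\tfrac12-\varepsilon)^\sigma c. \tag{3.1}$$

We construct a binary tree of *cells* $C\subseteq V$, each with a guard $X$ of size at most $\min(|C|,c\lambda|C|^\sigma)$. The root is $V$ with the empty guard, and the leaves are single vertices. Each other cell is partitioned into children $C_1,C_2$, whose guards $X_1,X_2$ satisfy

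$$|C_i|\ge|C|/3,\qquad C_i\cup X_i\subseteq W:=C\cup X.$$

If $|C|<1/\varepsilon$, split $C$ as evenly as possible and put $X_i=C_i$.

Otherwise, root a tree decomposition of $G[W]$ with bags of size at most $2\lambda|C|^\sigma$. For any nonnegative vertex weights, some at most $1/\varepsilon$ bags leave only components carrying at most an $\varepsilon$ fraction of the total weight. To find them, repeatedly take a lowest bag whose subtree carries more than this weight, and discard the vertices of that subtree. Apply this to the indicator weights of $C$ and of $X$. We obtain $S\subseteq W$ with $|S|\le(4/\varepsilon)\lambda|C|^\sigma$, such that each component of $G[W]-S$ has at most $\varepsilon|C|$ vertices of $C$ and at most $\varepsilon|X|$ vertices of $X$.

Treat these components, and the single vertices of $S\cap C$, as items. Give each item two weights, its number of vertices in $C$ and its number in $X\setminus S$. The fractional selections of items that take exactly half of both totals form a nonempty polytope. A vertex of this polytope has at most two fractional coordinates. Rounding them to the nearest integer colors the items $1$ and $2$. Each color has at least $(\frac12-\varepsilon)|C|$ vertices of $C$ and at most $(\frac12+\varepsilon)|X|$ vertices of $X\setminus S$.

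Let $C_i$ consist of the vertices of $C$ of color $i$. Let $X_i$ consist of $S$ and the vertices of $X\setminus S$ of color $i$. To see that $X_i$ guards $C_i$, take an edge $uv$ with $u\in C_i\setminus X_i$ and $v\notin C_i$. Then $u\notin S\cup X$, so $v\in W$. Either $v\in S$, or $v$ lies in the component of $u$. In the latter case $v$ has color $i$, so it is outside $C$ and belongs to $X$. In both cases $v\in X_i$.

By (3.1), $|X_i|\le c\lambda|C_i|^\sigma$. If $|X_i|>|C_i|$, replace $X_i$ by $C_i$. This completes the construction of the tree.

Order $V$ by the leaves of the tree. The maximal cells with at most $s$ vertices partition $V$ into intervals with lengths in $(s/3,s]$. At most four of them meet an $s$-cluster $I$. Let $\hat I$ be their union and $X_I$ the union of their guards. This gives properties 1 and 2. Property 3 holds because every cell used for $I'$ equals or descends from a cell used for $I$. ∎

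### 3.2 Column Ordering

Let $w$ be a power of two with $b\le w\le n$. Call the $w$-clusters of the row ordering *blocks*, and number them from $0$. The *$w$-reversal* lists the blocks in the bit-reversed order of their numbers and keeps the order inside each block. We use it as the column ordering.

For $t\ge w$, a column $t$-cluster $J$ consists of $t/w$ blocks whose numbers form a residue class modulo $n/t$. In terms of row positions, $J$ is a window of length $w$ repeated with period

$$p=nw/t\ge nb/t=s. \tag{3.2}$$

**Lemma 3.2.** *With the row ordering of Lemma 3.1 and its $w$-reversal, every complementary pair satisfies $|\hat I\cap J|\le3w$ and*

$$\kappa(I,J)\le 3w+O(\lambda)\cdot\min\big(s^\sigma,\ t\,w^{\sigma-1}\big).$$

*Proof.* Both claims are trivial if $t\le w$, so let $t>w$. The interval $\hat I$ has length at most $3p$, so $|\hat I\cap J|\le3w$. Applying (2.1) with $C=\hat I$ gives the bound with $s^\sigma$.

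Next, let $\hat J$ be the union of the sets $\hat B$ over the blocks $B\subseteq J$. It has a guard of size $O((t/w)\lambda w^\sigma)$. It also lies within a window of length $3w$ repeated with period $p$, so $|I\cap\hat J|\le3w$. Applying (2.1) with rows and columns exchanged gives the other bound. ∎

For $0<\sigma<1$, define

$$\gamma=\frac1{2+1/\sigma-\sigma},\qquad \delta=\frac1{1+1/\sigma-\sigma}.$$

Then $1/\gamma=1+1/\delta$ and $\delta\le\sigma$. For $\sigma=1/2$ we have $(\gamma,\delta)=(2/7,2/5)$. For $\sigma=2/3$ we have $(\gamma,\delta)=(6/17,6/11)$.

**Theorem 3.3.** *Let $A$ be invertible over any field.*

1. *If $G$ has treewidth $\tau$, then $\beta_b(A^{-1})=O(b+\tau)$.*
2. *If $G$ is $(O(1),\sigma)$-separable with $0<\sigma<1$, then $\beta_b(A^{-1})=O(b+(nb)^\gamma)$. Moreover, $A^{-1}$ has a butterfly factorization of size $O(n^{1+\delta}\log n)$.*

*Proof.* By Proposition 2.2 and Lemma 2.3, it suffices to bound $\kappa$ on complementary pairs. The first claim is Lemma 3.2 with $\sigma=0$ and $w=b$.

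For the second, let $w$ be the least power of two that is at least $\max(b,(nb)^\gamma)$. Since $\gamma\le1/2$, we have $w\le n$. If $s\le w^{1/\sigma}$, then $s^\sigma\le w$. Otherwise,

$$t=nb/s\le w^{1/\gamma-1/\sigma}=w^{2-\sigma},$$

so $tw^{\sigma-1}\le w$. In both cases Lemma 3.2 gives $\kappa(I,J)=O(w)$.

Finally, let $b$ be the least power of two that is at least $n^\delta$. Then $(nb)^\gamma\le b$, so the rank is $O(b)$ and the size is $O(nb\log n)$. ∎

By Example 2, the worst-case butterfly rank for treewidth $\tau$ over $\mathbb R$ is therefore $\Theta(b+\min(\tau,\sqrt{nb}))$.

The argument also applies to dense matrices with the *strict complementary rank* property of [20].

**Corollary 3.4.** *Let $K$ be symmetric and indexed by the nodes of a rooted binary tree. Suppose that $\operatorname{rank}K[S,V\setminus S]\le r$ whenever $S$ consists of a node and its descendants. Then $\beta_b(K)=O(b+r)$.*

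*Proof.* Apply Lemma 3.1 to the tree, with any padding added as isolated vertices, and use the $b$-reversal. The tree has degree at most three, so $O(1)$ of its edges leave $\hat I$. Deleting them splits the tree into $O(1)$ parts, each inside or outside $\hat I$.

Two distinct parts lie on opposite sides of a tree edge, so the block of $K$ between them has rank at most $r$. Hence $\operatorname{rank}K[I,V\setminus\hat I]=O(r)$. By Lemma 3.2, at most $3b$ columns of $J$ lie in $\hat I$. ∎

## 4 Computing the Factorization for Low Treewidth

We assume that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, with $\omega>2$. As in [20], we count field operations only.

We use the following result from [20, Section 5]. Suppose that an $m_1\times m_2$ matrix has a bipartite graph of treewidth $O(\tau)$ and has rank $\max(m_1,m_2)-O(\tau)$. Then a rank-revealing LU factorization costs $O((m_1+m_2)\tau^{\omega-1})$. Triangular solves with its factors and $O(\tau)$ right-hand sides have the same cost.

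Take the ordering of Lemma 3.1. For a row cluster $I$, put $W_I=\hat I\cup X_I$ and $\Omega_I=\hat I\setminus X_I$. The rows of $A$ indexed by $\Omega_I$ are independent and supported on $W_I$. Hence there is a set $Y_I\subseteq W_I$ with $|Y_I|=|X_I|$ such that $A[\Omega_I,W_I\setminus Y_I]$ is invertible. Call its inverse $F_I$. Whenever $Ay=x$, we have

$$y_{W_I\setminus Y_I}=F_I\big(x_{\Omega_I}-A[\Omega_I,Y_I]\,y_{Y_I}\big). \tag{4.1}$$

No principal submatrix of $A$ needs to be invertible.

Let $y^J=A^{-1}[V,J]\,x_J$ be the solution generated by the entries of $x$ in $J$. Algorithm 1 maintains the vectors

$$z_{IJ}=\big(y^J_{Y_I},\ x_{\hat I\cap J}\big). \tag{4.2}$$

> **Algorithm 1.** Applying $A^{-1}$ in butterfly form
>
> 1. At level $0$, set $z_{VJ}=x_J$.
> 2. For $\ell=1,\dots,h$ and each pair $(I,J)$ at level $\ell$:
>    - Add the first parts of $z_{I^+J_1}$ and $z_{I^+J_2}$ to obtain $y^J$ on $Y_{I^+}$.
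>    - Concatenate their second parts to obtain $x$ on $\widehat{I^+}\cap J$.
>    - Use (4.1) for $I^+$, with $x$ set to zero outside $J$, to obtain $y^J$ on $Y_I$. Restrict $x$ to $\hat I\cap J$.
> 3. At level $h$, use $z_{IV}$ and (4.1) to obtain $(A^{-1}x)_I$.

**Theorem 4.1.** *Let $A$ be invertible over any field, and let a tree decomposition of $G$ of width $\tau\ge1$ be given. Let $b$ be the least power of two exceeding $\tau$. A butterfly factorization of $A^{-1}$ with leaf size $b$ and rank $O(\tau)$ can be computed in $O(n\tau^{\omega-1}\log(n/\tau+1))$ field operations.*

*Proof.* Use the $b$-reversal for the columns. At level $0$, (4.2) holds because $Y_V=\emptyset$. It is preserved because $y^J=y^{J_1}+y^{J_2}$, and because Lemma 3.1 gives $Y_I\subseteq W_{I^+}$ and $\hat I\subseteq\widehat{I^+}$. Thus Algorithm 1 has the form of Definition 2.1. By Lemma 3.2, $\dim z_{IJ}\le|X_I|+3b=O(\tau)$.

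Apart from zeros and ones, the blocks contain only entries from $O(\tau)$ rows of each $F_I$ and each $-F_IA[\Omega_I,Y_I]$. These rows are indexed by the sets $Y_{I'}\setminus Y_I$ for the halves $I'$ of $I$, or by $I\setminus Y_I$ at level $h$. They do not depend on $J$.

For an $s$-cluster $I$, the matrix $A[\Omega_I,W_I]$ has dimensions $O(s)$, full row rank, and $O(\tau)$ more columns than rows. Its bipartite graph has treewidth at most $2\tau+1$. One LU factorization identifies $Y_I$. Transposed solves with $O(\tau)$ right-hand sides and one matrix product give the required rows. This costs $O(s\tau^{\omega-1})$, so each of the $h+1$ levels costs $O(n\tau^{\omega-1})$. ∎

## 5 Balanced Separators from Butterfly Factorization

We now turn to lower bounds. For generic $A$, the rank of each block of $A^{-1}$ equals $\kappa$, so the question is combinatorial.

### 5.1 Enclosed Clusters

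Fix $U\subseteq V$ with $|U|\ge n/2$. Allowing $U\neq V$ will account for padding. Call $Z\subseteq V$ *large* if $|Z\cap U|>|U|/2$. Let $\partial Z$ be the set of vertices outside $Z$ with a neighbor in $Z$, and define

$$f(X)=\min\{|\partial Z| : Z\text{ large},\ Z\cap X=\emptyset\}.$$

We set $f(X)=\infty$ if there is no such $Z$. The function $f$ is monotone, $f(\emptyset)=0$, and $f(V)=\infty$.

Call $G$ *$k$-robust* if $G-S$ has a large component whenever $|S|\le k$. In such a graph, $f$ behaves like the rank function of a tangle in the sense of Robertson and Seymour [19]. We prove the two properties that we need.

**Lemma 5.1.** *Let $G$ be $k$-robust.*

1. *If $\kappa(I,J)\le k$, then $\min(f(I),f(J))\le\kappa(I,J)$.*
2. *If $f(X)+f(Y)\le k$, then $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$.*

*Proof.* Let $S$ be a smallest set meeting all paths from $I$ to $J$. The large component of $G-S$ misses $I$ or $J$, and its boundary lies in $S$. This proves the first claim.

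For the second, let $Z_1$ and $Z_2$ attain $f(X)$ and $f(Y)$. The large component of $G-(\partial Z_1\cup\partial Z_2)$ meets each $Z_i$ and avoids $\partial Z_i$, so it lies in each $Z_i$. Hence $Z_1\cap Z_2$ and $Z_1\cup Z_2$ are large. They avoid $X\cup Y$ and $X\cap Y$, respectively. The claim follows because $|\partial Z|=|Z\cup\partial Z|-|Z|$ is submodular. ∎

Given $\rho$, call a cluster *enclosed* if its $f$-value is at most $\rho$. The next lemma finds nearly complementary scales at which both orderings have mostly enclosed clusters.

**Lemma 5.2.** *Let $G$ be $\rho$-robust and let $0\le\theta<1$. Suppose that at every level, at most a $\theta^2$ fraction of the complementary pairs have $\kappa(I,J)>\rho$. Then there are $s,t$ with $st=nb/2$ such that at most a $\theta$ fraction of the row $s$-clusters, and at most a $\theta$ fraction of the column $t$-clusters, are not enclosed.*

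*Proof.* Let $\phi_\ell$ and $\psi_\ell$ be the fractions of row and column clusters at level $\ell$ that are not enclosed. Lemma 5.1 gives $\phi_\ell\psi_\ell\le\theta^2$. Since $f(V)=\infty$, we have $\phi_0=\psi_h=1$, and hence $\phi_h\le\theta$.

Take the least $\ell$ with $\phi_\ell\le\theta$. Then $\ell\ge1$ and $\phi_{\ell-1}>\theta$, so $\psi_{\ell-1}\le\theta$. Set $s=n/2^\ell$ and $t=2^{\ell-1}b$. ∎

At these scales, each intersection of a row cluster with a column cluster lies in the intersection of a complementary pair at level $\ell$.

### 5.2 Separator Bound

The proof below samples row clusters until they span most of every column cluster. This use of sampling is in the spirit of Clarkson [4].

**Theorem 5.3.** *Let $A$ be generic, let $r=\beta_b(A^{-1})$, and let $U\subseteq V$ with $|U|\ge n/2$. There is a set $S$ with $|S|\le18r^3/b$ such that every component of $G-S$ contains at most half of $U$.*

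*Proof.* Put $m=\lceil8r^2/b\rceil$ and $k=2mr$. Since $r\ge b$, we have $k\le18r^3/b$. Suppose for a contradiction that $G$ is $k$-robust.

Say that $X$ *spans* $v$ if $f(X\cup\{v\})=f(X)$. Suppose that $Y\subseteq X$, $f(X)\le k/2$, and $Y$ spans $v$. Applying Lemma 5.1 to $X$ and $Y\cup\{v\}$ shows that $X$ spans $v$. It follows that we can add to such an $X$ all the vertices it spans, one at a time, without changing $f$.

Fix orderings that attain rank $r$, and apply Lemma 5.2 with $\rho=r$ and $\theta=0$. We obtain $st=nb/2$ such that every row $s$-cluster $I$ and column $t$-cluster $J$ satisfy

$$f(I)\le r,\qquad f(J)\le r,\qquad |I\cap J|\le r.$$

Let $R_j$ be the union of the first $j$ of $m$ independent, uniformly random row $s$-clusters. By Lemma 5.1 and induction, $f(R_j)\le jr\le k/2$.

Fix $J$, and let $u_j$ be the number of its vertices that are not spanned by $R_j\cap J$. The sequence $u_j$ is nonincreasing. These $u_j$ vertices lie in at least $u_j/r$ of the $n/s$ row clusters. If the next sample is one of those clusters, then $f(R_{j+1}\cap J)\ge f(R_j\cap J)+1$. Therefore

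$$r\ \ge\ \mathbb E f(R_m\cap J)\ \ge\ \sum_{j=0}^{m-1}\frac{s}{rn}\,\mathbb Eu_j\ \ge\ \frac{ms}{rn}\,\mathbb Eu_m .$$

Summing over the $n/t$ column clusters, the expected number of vertices not spanned by $R_m$ is at most

$$\frac{r^2n^2}{mst}=\frac{2r^2n}{mb}\le\frac n4 .$$

Fix an outcome in which the set $X$ of spanned vertices misses at most $n/4$ vertices. Since $f(X)=f(R_m)<\infty$, some large set avoids $X$. But a large set has more than $|U|/2\ge n/4$ vertices, which is a contradiction. ∎

The bound is optimal up to a constant factor.

**Example 3.** Let $r\ge b$ be a power of two, let $M=r^3/b$, and let $n\ge rM$. Take the path on $0,\dots,n-1$, and add a clique on the $M$ multiples of $n/M$. Removing fewer than $M/2$ vertices leaves more than half of the segments $[in/M,(i+1)n/M)$ intact, and these lie in one component. So a balanced separator needs at least $r^3/(2b)$ vertices.

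Now use the natural row ordering and its $r$-reversal. By (3.2), $|I\cap J|\le r$ for all complementary pairs. An interval is guarded by its two ends and its clique vertices.

- If $s\le rn/M$, then $I$ has a guard of size at most $r+2$.
- Otherwise $t<r^2$. Then either $|J|\le r$, or $J$ is a union of at most $r$ blocks, each with a guard of size at most $3$.

By (2.1), $\beta_b(A^{-1})\le4r$ for every invertible $A$ with this graph.

**Corollary 5.4.** *Let $\beta^*(G)$ be the largest value of $\beta_1(A^{-1})$ over generic matrices $A$ on induced subgraphs of $G$. If $G$ has treewidth $\tau$, then $\beta^*(G)=O(\tau+1)$ and $\tau=O(\beta^*(G)^3)$.*

*Proof.* The first bound is Theorem 3.3. For the second, apply Theorem 5.3 to each induced subgraph, with $U$ its vertex set before padding. Every subgraph of $G$ then has a balanced separator of size at most $18\beta^*(G)^3$.

Dvořák and Norin [7] proved that a graph has treewidth $O(a)$ if each of its subgraphs has a separation of order at most $a$ with at most two thirds of the vertices strictly on either side. Grouping components gives such a separation, so the bound follows. ∎

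## 6 Lower Bounds for Grids

Let $G$ be the grid of fixed dimension $d\ge2$ with $n$ vertices, whose side is a power of two. Put $\sigma=1-1/d$ and $U=V$. Theorem 5.3 gives only $\beta_1=\Omega(n^{\sigma/3})$. To obtain the sharp exponent, we locate the enclosed clusters geometrically.

A *dyadic cube* is a subgrid obtained by repeatedly halving all sides. Two dyadic cubes are nested or disjoint. The second part of the next lemma is a discrete version of Gustin's boxing inequality [10].

**Lemma 6.1.** *The grid is $k$-robust for every $k<n^\sigma/(16d)$. Moreover, every $X$ with $f(X)<\infty$ is covered by disjoint dyadic cubes $Q$ with $\sum_Q|Q|^\sigma\le 2^{d+3}d\,f(X)$.*

*Proof.* In a cube $Q$ of side $a$, join each ordered pair of vertices by the path that corrects the coordinates in order. Each edge lies on at most $a^{d+1}$ of these paths. So, for any $Y\subseteq V$, the number of edges inside $Q$ that leave $Y$ is at least

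$$|Q\cap Y|\,|Q\setminus Y|\,/\,a^{d+1}. \tag{6.1}$$

Suppose that $|S|<n^\sigma/(16d)$ and that all components of $G-S$ have at most $n/2$ vertices. Then some union $Y$ of components has $n/4\le|Y|\le n/2$. By (6.1), at least $n^\sigma/8$ edges leave $Y$. They all end in $S$, which meets at most $2d|S|<n^\sigma/8$ edges. This contradiction proves the first claim.

Now let $Z$ attain $f(X)$, and put $Y=V\setminus Z$. Then $X\subseteq Y$ and $|Y|<n/2$. For each $v\in Y$, take the smallest dyadic cube containing $v$ in which $Y$ has density less than $1/2$. This cube is not a single vertex, and $Y$ has density at least $1/2$ in its child containing $v$. So the density of $Y$ in the cube lies in $[2^{-d-1},1/2)$.

By (6.1), such a cube $Q$ contains at least $2^{-d-2}|Q|^\sigma$ edges between $Y$ and $Z$. The maximal cubes among these are disjoint and cover $Y$. In total, there are at most $2d|\partial Z|$ edges between $Y$ and $Z$, which gives the bound. ∎

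The main estimate tolerates a small fraction of exceptional pairs. This will let us bound size as well as rank.

**Lemma 6.2.** *Let $0<\rho<n^\sigma/(16d)$ and $w>0$. Suppose that two orderings with leaf size $b$ satisfy the following at every level.*

1. *At most a $1/256$ fraction of the complementary pairs have $\kappa(I,J)>\rho$.*
2. *At most $n/16$ vertices lie in intersections $I\cap J$ with more than $w$ vertices.*

*Then $nb=O(\rho^{1+1/\sigma}w^{1-\sigma})$.*

*Proof.* Apply Lemma 5.2 with $\theta=1/16$ to obtain $s,t$ with $st=nb/2$. In this proof, all clusters have these sizes. Put $L=2^{d+3}d\rho$. For each enclosed cluster, fix a cover by disjoint dyadic cubes with $\sum|Q|^\sigma\le L$. Since $1/\sigma\ge1$, each cover has total volume at most $L^{1/\sigma}$. In particular,

$$s^\sigma\le L,\qquad t^\sigma\le L. \tag{6.2}$$

Let $m(v)$ be the number of enclosed row clusters whose cover contains $v$. The average of $m(v)$ over $V$ is at most $L^{1/\sigma}/s$. Hence all but at most $n/16$ vertices satisfy

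$$m(v)\le M:=16L^{1/\sigma}/s.$$

The analogous statement holds for column clusters, with $t$ in place of $s$.

Let $I(v)$ and $J(v)$ be the clusters containing $v$. Call $v$ *good* if both are enclosed, both multiplicity bounds hold at $v$, and $|I(v)\cap J(v)|\le w$. Each of these five conditions fails on at most $n/16$ vertices, so more than $n/2$ vertices are good.

A good vertex $v$ lies in one cube $Q(v)$ of the cover of $I(v)$ and in one cube $Q'(v)$ of the cover of $J(v)$. These two cubes are nested. The conditions above are symmetric in rows and columns, so we may assume that $Q'(v)\subseteq Q(v)$ for at least $n/4$ good vertices.

Fix an enclosed column cluster $J$ and a cube $Q'$ of its cover. Let $P$ be the set of good vertices $v\in J\cap Q'$ with $Q'\subseteq Q(v)$. Suppose that $P$ contains a vertex $v_0$. For every $v\in P$, the cover of $I(v)$ contains $Q'$ and hence contains $v_0$. So $P$ meets at most $m(v_0)\le M$ row clusters, each in at most $w$ vertices. Therefore

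$$|P|\le\min(|Q'|,Mw)\le|Q'|^\sigma(Mw)^{1-\sigma}.$$

Summing over all $J$ and $Q'$ gives $n/4\le(n/t)\,L\,(Mw)^{1-\sigma}$. Substituting for $M$ yields

$$t\,s^{1-\sigma}\le64\,L^{1/\sigma}w^{1-\sigma}.$$

Multiplying by the first inequality in (6.2) gives $nb/2\le64L^{1+1/\sigma}w^{1-\sigma}$. ∎

**Theorem 6.3.** *Let $A$ be generic on the grid of fixed dimension $d\ge2$, and let $\sigma=1-1/d$. For every leaf size $b$,*

$$\beta_b(A^{-1})=\Theta\big(b+(nb)^\gamma\big).$$

*Every butterfly factorization of $A^{-1}$, with any orderings and leaf size, has size $\Omega(n^{1+\delta})$.*

*Proof.* The upper bound is Theorem 3.3. Let $r=\beta_b(A^{-1})$, and recall that $r\ge b$.

If $b\ge n^\delta$, then $(nb)^\gamma\le b\le r$. If $b<n^\delta$, then $(nb)^\gamma\le n^\delta\le n^\sigma$, so the lower bound holds whenever $r\ge n^\sigma/(16d)$. In the remaining case, apply Lemma 6.2 with $\rho=w=r$. Its hypotheses hold because $|I\cap J|\le\kappa(I,J)\le r$ for all complementary pairs. We obtain $nb=O(r^{1/\gamma})$, as required.

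Now consider a factorization of size $\Sigma$. By Proposition 2.2, the $n/b$ pairs at any one level satisfy $\sum\kappa(I,J)^2\le\Sigma$. Set

$$\rho=16\sqrt{\Sigma b/n},\qquad w=16\,\Sigma/n.$$

Then $\rho^2=16bw$. Level $0$ gives $\Sigma\ge nb$, so $\rho\le w$. If $\rho\ge n^\sigma/(16d)$, then $w=\Omega(n^\delta)$.

Otherwise we apply Lemma 6.2. Its first condition holds by Markov's inequality. Its second holds because the intersections with more than $w$ vertices have total size at most $\sum\kappa(I,J)^2/w\le n/16$. Hence

$$nb=O\big(\rho^2\,\rho^{1/\sigma-1}w^{1-\sigma}\big)=O\big(b\,w^{1+1/\sigma-\sigma}\big),$$

and again $w=\Omega(n^\delta)$. In both cases $\Sigma=nw/16=\Omega(n^{1+\delta})$. ∎

The bounds combine into a classification of minor-closed classes.

**Corollary 6.4.** *Let $\mathcal G$ be a minor-closed class containing arbitrarily large graphs, and let $n$ range over powers of four. The maximum of $\beta_1(A^{-1})$, over invertible real $n\times n$ matrices with graph in $\mathcal G$, is*

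- *$\Theta(1)$ if $\mathcal G$ has bounded treewidth,*
- *$\Theta(n^{2/7})$ if $\mathcal G$ has unbounded treewidth but excludes some graph,*
- *$\Theta(n^{1/2})$ if $\mathcal G$ contains all graphs.*

*Proof.* The first case is Theorem 3.3. In the second case, $\mathcal G$ contains every planar grid by the grid minor theorem [18], and its members are $(O(1),1/2)$-separable [1]. So Theorems 3.3 and 6.3 apply. The third case follows from Example 2 with $\tau=n-1$ and the bound $\beta_1\le\sqrt n$. ∎

## 7 Conclusion

The inverse of a matrix of bounded treewidth is a single classical butterfly of bounded rank, provided that its rows and columns are ordered differently. For generic matrices on a hereditary graph class, bounded treewidth is also necessary. On the planar grid, the optimal generic rank at constant leaf size is $\Theta(n^{2/7})$. The optimal size lies between $\Omega(n^{7/5})$ and $O(n^{7/5}\log n)$.

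Nested dissection represents the same planar inverse by triangular factors with $O(n\log n)$ nonzeros [13]. Fixing the block pattern therefore has a polynomial cost for planar graphs. For bounded treewidth, the size stays within the $O(n\log n)$ bound of the unrestricted factorization in [20].

Our lower bounds concern exact factorizations of generic real matrices. They do not cover approximate factorizations, or particular matrices such as the five-point Laplacian. We also do not know whether the exponent $2/7$ is attained over GF(2). The logarithmic gap in the size bound and the numerical stability of Algorithm 1 remain open.
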